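# THE OPTIMAL VALUE FUNCTION IN PARAMETRIC CONCAVE MINIMIZATION: A SHARP THRESHOLD FOR THE NUMBER OF DECISION VARIABLES

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal value $f^*$ of the problem $\min_x f(x,\varepsilon)$ s.t. $x\in R(\varepsilon)$ is convex when $f$ and $R$ are both convex, and concave when both are concave. We ask which functions occur when $f$ is jointly concave and $R$ is convex, with nonempty compact values on an open parameter set. Suppose there are $k$ parameters and $n\ge2$ decision variables, and let $1\le\alpha<2$. We prove that every function of Hölder class $\alpha$ on a cube (Lipschitz, if $\alpha=1$) is such an optimal value function if and only if $\alpha(2k+n-1)>4k$. In particular, $2k+2$ variables give every Lipschitz function, even with a fixed quadratic objective, $C^2$ constraints and Slater's condition, while $2k+1$ variables do not give every $C^1$ function. With one parameter and two variables, $f^*$ satisfies an integral smoothness estimate of order $4/3$, and this order is best possible.

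## 1. INTRODUCTION

This paper concerns the problem

$$\min_x\ f(x,\varepsilon)\quad\text{s.t.}\quad x\in R(\varepsilon)\qquad\qquad P(\varepsilon)$$

with decision vector $x\in E^n$, parameter $\varepsilon\in E^k$ and optimal value $f^*(\varepsilon)$. The point-to-set map $R$ is "convex" on a convex set $S$ if

$$\lambda R(\varepsilon_1)+(1-\lambda)R(\varepsilon_2)\subset R(\lambda\varepsilon_1+(1-\lambda)\varepsilon_2)$$

for all $\varepsilon_1,\varepsilon_2\in S$ and $\lambda\in(0,1)$. It is "concave" if the reverse inclusion holds.

Fiacco and Kyparisis (1982) organize the theory around two results. A jointly convex $f$ and a convex $R$ give a convex $f^*$ (their Proposition 2.2), and a jointly concave $f$ and a concave $R$ give a concave $f^*$ (their Proposition 3.1). This leaves two mixed cases. One of them is the classical problem of global optimization, in which a concave function is minimized over a convex set. What survives of the two results in that case?

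We call $P(\varepsilon)$ a "concave minimization problem" on an open convex set $S$ if $f$ is finite and jointly concave on $E^n\times S$, and $R$ is convex on $S$ with nonempty compact values. A function $F$ is "$n$-representable" on a set $X\subset E^k$ if $F=f^*$ on $X$ for such a problem with $n$ variables and $S\supset X$. Let $Q=[0,1]^k$. We write $\mathrm{Lip}(1)$ for the Lipschitz functions. For $1<\alpha<2$, $\mathrm{Lip}(\alpha)$ denotes the $C^1$ functions whose gradients are Hölder continuous with exponent $\alpha-1$.

The answer depends on the number of variables. For $n\ge2$ and $1\le\alpha<2$, we show that *every function in $\mathrm{Lip}(\alpha)$ is $n$-representable on $Q$ if and only if*

$$\alpha(2k+n-1)>4k. \tag{1.1}$$

For a single parameter this gives the following picture. The first row follows from Hartman (1959), since $f^*$ is then the smaller of the values of $f$ at the two ends of an interval.

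| $n$ | Representable functions of one parameter |
|---|---|
| 1 | only functions that are locally differences of convex (d.c.) functions |
| 2 | all of $\mathrm{Lip}(\alpha)$ for $\alpha>4/3$, but not all of $\mathrm{Lip}(4/3)$ |
| 3 | all of $\mathrm{Lip}(\alpha)$ for $\alpha>1$, but not all $C^1$ functions |
| $\ge4$ | exactly the Lipschitz functions |

Local Lipschitz continuity of $f^*$ is well known under regularity conditions [see, e.g., Gauvin and Dubeau (1982)]. Inverse questions have been studied for other classes of problems. Baes, Diehl and Necoara (2008) realize continuous maps as solutions of parametric convex programs. Bolte, Le, Pauwels and Vaiter (2024) realize very general lower semicontinuous functions as values of smooth bilevel programs. Yomdin (1983) and Kiselman (1986) study the smoothness that is lost by optimizing a smooth function over a fixed set. We know of no earlier description of the functions arising in the mixed case, and of no earlier threshold such as (1.1).

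Our methods owe most to the literature on Sard's theorem. The nested cubes of Section 4 go back to Whitney (1935) and Kaufman (1979), and the density argument in Lemma 3.5 is the kind used by Norton (1986) and Bates (1993). For Sard's theorem for d.c. functions, see Pavlica and Zajíček (2006).

Throughout, $m=n-1$, $|\cdot|$ is the Euclidean norm, and vol is Lebesgue measure. The letters $C$ and $c$ denote positive constants, except where $c$ is used as an index. Standard facts of convex analysis are taken from Rockafellar (1970).

## 2. REDUCTION TO AN UNCONSTRAINED PROBLEM

**Proposition 2.1.** *In a concave minimization problem on $S$, the map $R$ is locally Lipschitz in the Hausdorff distance, and $f^*$ is locally Lipschitz on $S$.*

*Proof:* The support function $h(\varepsilon,y)=\max\{\langle y,x\rangle\mid x\in R(\varepsilon)\}$ is finite and concave in $\varepsilon$, hence continuous in $\varepsilon$. Taking for $y$ the coordinate vectors and their negatives shows that $R$ is locally bounded. The concave functions $h(\cdot,y)$, $|y|\le1$, are therefore locally uniformly bounded, and so locally equi-Lipschitz. This proves the first claim. The second follows because $f$ is locally Lipschitz. ∎

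The next result removes the constraints and one variable. Its second step is the regularization of d.c. functions studied by Hiriart-Urruty (1991).

**Proposition 2.2.** *Let $P(\varepsilon)$ be a concave minimization problem on $S$ with $n\ge2$, and let $\varepsilon_0\in S$. There are an open ball $U\subset S$ about $\varepsilon_0$ and finite convex functions $A,B$ on $E^m\times U$ such that, with $\Phi=A-B$:*

(a) *$f^*(\varepsilon)=\min_w\Phi(w,\varepsilon)$ for $\varepsilon\in U$;*

(b) *$\Phi(w,\varepsilon)\to\infty$ as $|w|\to\infty$, uniformly on $U$;*

(c) *$\Phi-|w|^2/2$ and $A-N|w|^2/2$ are concave in $w$, for some $N$;*

(d) *$A$ is strictly convex in $\varepsilon$.*

*Proof:* We first show that, for $\varepsilon$ near $\varepsilon_0$,

$$f^*(\varepsilon)=\min_{1\le i\le N}\ \min_{u\in D_i(\varepsilon)}[a_i(u,\varepsilon)-b_i(u,\varepsilon)]. \tag{2.1}$$

Here $a_i,b_i$ are convex Lipschitz functions on $E^m\times E^k$, and the $D_i$ are convex maps with nonempty, compact, uniformly bounded values. It suffices to define $a_i,b_i$ on compact convex sets, since convex Lipschitz functions extend to the whole space.

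Let $G$ be the graph of $R$ over $S$. It is convex, and it is relatively closed in $S\times E^n$ by Proposition 2.1.

Suppose $G$ has empty interior. Since $S$ is open, we can order the coordinates $x=(u,t)$ so that $t=\phi(u,\varepsilon)$ on $G$, with $\phi$ affine. Then (2.1) holds with $N=1$, $a_1=0$, $b_1=-f(u,\phi(u,\varepsilon),\varepsilon)$, and $D_1(\varepsilon)$ the projection of $R(\varepsilon)$.

Otherwise some point $(\varepsilon_0,x_1)$ is interior to $G$ [Rockafellar (1970, Thm. 6.6)]. Let $(\varepsilon_0,x_0)$ be a boundary point of $G$. Rotate $E^n$ so that $x_0=(u_0,t_0)$ and $x_1=(u_0,t_1)$ with $t_1>t_0$. Near $(u_0,\varepsilon_0)$ the function

$$\phi(u,\varepsilon)=\min\{t\mid(u,t)\in R(\varepsilon)\}$$

is finite and convex, and the points with $\phi(u,\varepsilon)<t\le t_1$ are interior to $G$. Hence the boundary points of $G$ near $(\varepsilon_0,x_0)$ satisfy $t=\phi(u,\varepsilon)$.

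For large $\Lambda$, the convex function $\Lambda t-f(u,t,\varepsilon)$ is nondecreasing in $t$ on a box containing this part of the graph of $\phi$. Thus

$$a=\Lambda\phi,\qquad b=\Lambda\phi-f(u,\phi,\varepsilon)$$

are convex, and $a-b$ is the objective value at the feasible point $(u,\phi)$. Take for $D$ a small closed ball about $u_0$. By compactness, finitely many such patches cover the boundary of $G$ over a neighborhood of $\varepsilon_0$. A concave function attains its minimum over $R(\varepsilon)$ at a boundary point, so (2.1) follows.

Now let $U$ be small, and put

$$A_i(w,\varepsilon)=\min_{u\in D_i(\varepsilon)}\Big[a_i(u,\varepsilon)+\tfrac12|u-w|^2\Big],\qquad B_i(w,\varepsilon)=\min_{u\in E^m}\Big[b_i(u,\varepsilon)+\tfrac12|u-w|^2\Big].$$

These functions are jointly convex. Moreover $A_i-|w|^2/2$ is a minimum of affine functions of $w$, so it is concave in $w$.

If $u$ attains the minimum defining $A_i$, then $A_i-B_i\ge a_i(u,\varepsilon)-b_i(u,\varepsilon)$. Conversely, let $u\in D_i(\varepsilon)$ and $w\in u+\partial_ub_i(u,\varepsilon)$. Then $u$ attains the minimum defining $B_i$, so $A_i-B_i\le a_i(u,\varepsilon)-b_i(u,\varepsilon)$. Therefore $\Phi=\min_i(A_i-B_i)$ satisfies (a).

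Property (b) holds because $A_i$ grows quadratically in $w$, while $B_i\le b_i$ grows at most linearly. Finally, set

$$A=|\varepsilon|^2+\sum_iA_i,\qquad B=|\varepsilon|^2+\max_i\Big(B_i+\sum_{j\ne i}A_j\Big).$$

Then $\Phi=A-B$, and (c) and (d) hold. ∎

## 3. FUNCTIONS THAT ARE NOT OPTIMAL VALUE FUNCTIONS

A closed ball with center $e$ and radius $r$ is a "well of depth $\delta>0$" for a function $F$ if there is a vector $p$ such that

$$F(\varepsilon)\ge F(e)+\langle p,\varepsilon-e\rangle+\delta\quad\text{whenever }|\varepsilon-e|=r.$$

We shall bound the number of wells of $f^*$, using two facts.

The first is superadditivity of the Monge–Ampère measure [Rauch and Taylor (1977); see also Figalli (2017)]. If $\Gamma_1,\Gamma_2$ are finite convex functions on an open convex set and $Z$ is a Borel subset of it, then

$$\operatorname{vol}\partial(\Gamma_1+\Gamma_2)(Z)\ge\operatorname{vol}\partial\Gamma_1(Z)+\operatorname{vol}\partial\Gamma_2(Z). \tag{3.1}$$

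Here $\partial\Gamma(Z)$ is the union of the subdifferentials at the points of $Z$.

The second is elementary. If $\psi\ge0$ on $E^m$ and $\psi-|w|^2/2$ is concave, then for each $w$ there is a vector $\xi$ with

$$\psi(w')\le\psi(w)+\langle\xi,w'-w\rangle+\tfrac12|w'-w|^2\ \text{ for all }w',\qquad|\xi|^2\le2\psi(w). \tag{3.2}$$

The bound on $\xi$ follows by taking $w'=w-\xi$.

**Proposition 3.1.** *In the setting of Proposition 2.2, let $K\subset U$ be a closed cube. There is a finite function $\omega$ on $(0,1]$, with $\omega(\delta)\to0$ as $\delta\to0$, such that all pairwise disjoint wells of $f^*$ in $K$ with radii $r_j$ and depths $\delta_j\le\delta\le1$ satisfy*

$$\sum_j\delta_j^{\,k+m/2}\,r_j^{-k}\le\omega(\delta).$$

*Proof:* Put $\Delta=\Phi-f^*\ge0$. Choose a closed ball $W\subset E^m$ such that $\Delta>1$ whenever $w\notin W$ and $\varepsilon\in K$. Let $\Lambda$ be a Lipschitz constant of $A$ on $W\times K$.

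Let $\tau(w,q)$ be the unique minimizer of $A(w,\cdot)-\langle q,\cdot\rangle$ over $K$. The map $\tau$ is continuous. For $\varepsilon$ interior to $K$, we have $\tau(w,q)=\varepsilon$ exactly when $q\in\partial_\varepsilon A(w,\varepsilon)$. The bounded sets

$$X(\delta)=\{(w,q)\mid w\in W,\ |q|\le\Lambda,\ 0<\Delta(w,\tau(w,q))\le\delta\}$$

decrease to the empty set as $\delta\to0$, so $\operatorname{vol}X(\delta)\to0$.

It therefore suffices to consider one well, with interior $\Omega$, radius $r$ and depth $\delta\le1$, and to prove that

$$\operatorname{vol}\{(w,q)\in X(\delta)\mid\tau(w,q)\in\Omega\}\ge c\,\delta^{m/2}(\delta/r)^k, \tag{3.3}$$

where $c$ depends only on $k$ and $m$.

Let $Y_w=\{\varepsilon\in\Omega\mid0<\Delta(w,\varepsilon)\le\delta\}$. Let $H$ be the set of pairs $(w,p')$ for which $\Phi(w,\cdot)-\langle p',\cdot\rangle$ attains its minimum over $\bar\Omega$ at some point of $Y_w$. This set is $\sigma$-compact, hence measurable.

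*Step 1: the left side of (3.3) is at least $\operatorname{vol}H$.* We use Aleksandrov's contact set argument. Fix $w$, let $\Gamma$ be the largest convex minorant of $\Phi(w,\cdot)$ on $\bar\Omega$, and put

$$Z=\{\varepsilon\in Y_w\mid\Gamma(\varepsilon)=\Phi(w,\varepsilon)\}.$$

If $(w,p')\in H$, then $p'\in\partial\Gamma(Z)$. Also $\Gamma+B(w,\cdot)\le A(w,\cdot)$ on $\Omega$, with equality on $Z$. Hence (3.1) gives

$$\operatorname{vol}\partial_\varepsilon A(w,Y_w)\ge\operatorname{vol}\partial\big(\Gamma+B(w,\cdot)\big)(Z)\ge\operatorname{vol}\partial\Gamma(Z)\ge\operatorname{vol}\{p'\mid(w,p')\in H\}.$$

Integration over $w$ completes this step.

*Step 2: a lower bound for $\operatorname{vol}H$.* Let $p$ be the vector in the definition of the well. Fix $p'$ with $|p'-p|\le\delta/(4r)$, and define

$$\psi(w)=\min_{\varepsilon\in\bar\Omega}[\Phi(w,\varepsilon)-\langle p',\varepsilon\rangle]-\min_{\varepsilon\in\bar\Omega}[f^*(\varepsilon)-\langle p',\varepsilon\rangle].$$

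By Proposition 2.2, $\psi$ is nonnegative, vanishes at some point $w_0$ and tends to infinity. Also $\psi-|w|^2/2$ is concave.

We claim that $(w,p')\in H$ whenever $\psi(w)\le\delta/2$ and the partial derivative $\partial\psi/\partial w_1$ exists at $w$ and is nonzero. Let $\varepsilon'$ attain the first minimum in $\psi(w)$. On the boundary of $\Omega$, the function $f^*-\langle p',\cdot\rangle$ exceeds its minimum by at least $3\delta/4$. Since $\Phi\ge f^*$, it follows that $\varepsilon'\in\Omega$. Also $\Delta(w,\varepsilon')\le\psi(w)\le\delta$.

If $\Delta(w,\varepsilon')=0$, then (3.2) applied to $\Delta(\cdot,\varepsilon')$ gives

$$\psi(w')\le\psi(w)+\tfrac12|w'-w|^2\quad\text{for all }w'.$$

This would force the partial derivative to vanish. Thus $\varepsilon'\in Y_w$, and the claim holds.

Now consider a ray in the direction of the first coordinate axis, starting at $w_0+v$, where $v_1=0$ and $|v|\le\sqrt\delta/2$. By (3.2), $\psi\le\delta/8$ at its starting point. Along the ray, $\psi$ is locally Lipschitz and eventually reaches $\delta/2$. Until it first does so, its slope is at most $\sqrt\delta$, again by (3.2). The slope is therefore nonzero on a subset of this segment of length at least $3\sqrt\delta/8$.

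Integrating over $v$ gives $\operatorname{vol}\{w\mid(w,p')\in H\}\ge c\,\delta^{m/2}$. Integrating over $p'$ gives (3.3). ∎

Functions with many wells are provided by series of Weierstrass type. Put $\sigma(\varepsilon)=\sum_{i=1}^k(1-\cos2\pi\varepsilon_i)$.

**Lemma 3.2.** *Let $r_j,\eta_j$ be positive numbers such that $r_j/r_{j+1}$ is an integer, $\eta_{j+1}/r_{j+1}^2\ge6\eta_j/r_j^2$, and $\sum_j\eta_j<\infty$. Then*

$$F(\varepsilon)=\sum_j\eta_j\,\sigma(\varepsilon/r_j)$$

*has a well of radius $r_j/4$ and depth $\eta_j/4$ centered at each point of $r_j\mathbb Z^k$.*

*Proof:* Let $e\in r_j\mathbb Z^k$ and $|\varepsilon-e|=r_j/4$. The terms after the $j$-th are nonnegative and vanish at $e$. The $j$-th term vanishes at $e$ and is at least $8\eta_jr_j^{-2}|\varepsilon-e|^2$ at $\varepsilon$.

The sum of the earlier terms has a Hessian of norm at most $(4\pi^2/5)\eta_jr_j^{-2}$. It therefore differs from its tangent at $e$ by at most $4\eta_jr_j^{-2}|\varepsilon-e|^2$. What remains is at least $4\eta_jr_j^{-2}|\varepsilon-e|^2=\eta_j/4$. ∎

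**Proposition 3.3.** *Let $n\ge2$, $1<\alpha<2$ and $\alpha(2k+n-1)\le4k$. If $b$ is an integer with $b^{2-\alpha}\ge6$, then*

$$F_\alpha(\varepsilon)=\sum_{j\ge0}b^{-\alpha j}\sigma(b^j\varepsilon)$$

*belongs to $\mathrm{Lip}(\alpha)$ and is not $n$-representable on any nonempty open set.*

*Proof:* The gradient of $F_\alpha$ is a Weierstrass series, which is Hölder continuous with exponent $\alpha-1$. Put $r_j=b^{-j}$. For large $j$, Lemma 3.2 gives at least $c\,r_j^{-k}$ disjoint wells of radius $r_j/4$ and depth $r_j^\alpha/4$ in any fixed cube. The corresponding sum in Proposition 3.1 is at least

$$c\,r_j^{\alpha(k+m/2)-2k}.$$

The exponent is nonpositive, so this does not tend to zero. ∎

**Remark 3.4.** The series in Proposition 3.3 is not Lipschitz when $\alpha=1$. The critical case $\alpha=1$, $n=2k+1$ needs a different argument, which rests on the following result of Sard type.

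**Lemma 3.5.** *Let $1\le m\le2k$, let $W\subset E^m$ be a closed ball about the origin, and let $K\subset E^k$ be a closed cube. Suppose that $A$ is continuous and convex on $3W\times K$, and that $A-M|w|^2/2$ is concave in $w$. Fix $\beta>0$. Then the points $e\in K$ for which there are $w\in W$ and $q\in E^k$ with*

$$A(w,\varepsilon)\ge A(w,e)+\langle q,\varepsilon-e\rangle+\beta|\varepsilon-e|\quad\text{for all }\varepsilon\in K \tag{3.4}$$

*form a set of measure zero.*

*Proof:* After halving $\beta$ we may take $q$ rational. It is then enough to treat a single $q$, and by subtracting a linear function we may assume $q=0$. Let $Z$ be the compact set of $w\in W$ for which (3.4) holds with some $e$. This $e$ is unique, and we denote it by $\tau(w)$.

Let $w,w'\in Z$, and put $e=\tau(w)$, $e'=\tau(w')$ and $w''=2w-w'$. Then

$$\begin{aligned}A(w,e)+\tfrac\beta2|e'-e|&\le A\big(w,\tfrac12(e+e')\big)\le\tfrac12A(w',e')+\tfrac12A(w'',e)\\&\le\tfrac12A(w',e)+\tfrac12A(w'',e)\le A(w,e)+\tfrac M2|w-w'|^2.\end{aligned}$$

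Thus $|\tau(w)-\tau(w')|\le(M/\beta)|w-w'|^2$. The part of $Z$ in a ball of radius $s\le1$ therefore has an image of outer measure at most $Cs^{2k}\le Cs^m$. In particular, null subsets of $Z$ have null images.

Fix a positive integer $J$, and let $w$ be a density point of $Z$. For all small $s$, every point within distance $s$ of $w$ is within $s/J$ of $Z$. Each $w'\in Z$ with $|w'-w|\le s$ can then be joined to $w$ by a chain of $J$ steps in $Z$, each of length at most $3s/J$. Hence

$$|\tau(w')-\tau(w)|\le9(M/\beta)s^2/J.$$

By Vitali's theorem, countably many disjoint balls of this kind, with radii at most 1, cover almost all of $Z$. The sum of their volumes is bounded independently of $J$. So $\operatorname{vol}\tau(Z)\le CJ^{-k}$, and $J$ is arbitrary. ∎

**Proposition 3.6.** *There is a $C^1$ function on $E^k$ that is not $n$-representable on any nonempty open set, for any $n\le2k+1$.*

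*Proof:* Variables fixed at zero can be added to any problem, so we take $m=2k$.

Let $K$ be a closed cube with rational vertices, let $W\subset E^m$ be a closed ball of integer radius about the origin, and let $M$ be a positive integer. Say that $F$ is of "class $(K,W,M)$" if there is a convex $M$-Lipschitz function $A$ on $3W\times K$ with two properties. First, $A-M|w|^2/2$ is concave in $w$. Second, for each $e$ interior to $K$ there are $w\in W$ and $s\in E^k$ with

$$A(w,\varepsilon)-A(w,e)\ge F(\varepsilon)-F(e)+\langle s,\varepsilon-e\rangle\quad\text{for all }\varepsilon\in K. \tag{3.5}$$

Every function that is $n$-representable on a nonempty open set belongs to one of these countably many classes. Indeed, in Proposition 2.2 take $w$ optimal at $e$, and take $s\in\partial_\varepsilon B(w,e)$.

Fix a class and a number $\beta>0$. We claim that, if $r$ is small enough, no function of the class has a well of radius $r/4$ and depth $\beta r/4$ at every point of $r\mathbb Z^k$ for which this ball lies in $K$.

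Suppose not, and take counterexamples $F_l$ with functions $A_l$ and $r_l\to0$. After adding constants and passing to a subsequence, $A_l$ converges uniformly to some $A$. Fix $e$ interior to $K$, and choose centers of wells $e_l\to e$. By (3.5), there are $w_l\in W$ and $q_l$ such that

$$A_l(w_l,\varepsilon)\ge A_l(w_l,e_l)+\langle q_l,\varepsilon-e_l\rangle+\beta|\varepsilon-e_l|$$

on the boundary of the well. This implies $|q_l|\le M$. By convexity, the inequality also holds at all points of $K$ outside the well. Passing to the limit along a subsequence gives (3.4). Since $e$ was an arbitrary interior point, this contradicts Lemma 3.5.

Enumerate the classes by $j=1,2,\dots$. Choose $r_j$ small enough for the claim to apply to the $j$-th class with $\beta=2^{-j}$, and such that each $r_j/r_{j+1}$ is an integer at least 12. Then

$$F(\varepsilon)=\sum_j2^{-j}r_j\,\sigma(\varepsilon/r_j)$$

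is of class $C^1$. By Lemma 3.2 it belongs to none of the classes. ∎

## 4. FUNCTIONS THAT ARE OPTIMAL VALUE FUNCTIONS

Both constructions in this section store digits of the parameter in the decision vector. For a finite word $c$ in some alphabet, $|c|$ denotes its length, and $c^-$ is $c$ with its last letter removed.

**Lemma 4.1.** *For an alphabet of $N$ letters, put $L=2\lceil N^{1/m}\rceil$. There are $C^\infty$ functions $\zeta_c:E^m\to[0,1]$, with $\zeta_\emptyset=1$, such that:*

(a) *for nonempty words, the supports lie in $[0,1]^m$, and they are disjoint for distinct words of equal length;*

(b) *$\zeta_{c^-}=1$ on the support of $\zeta_c$;*

(c) *the derivatives of $\zeta_c$ of order at most two are bounded by $CL^{2|c|}$;*

(d) *for each infinite word there is a point of $[0,1]^m$ at which $\zeta_c=1$ for all its initial segments $c$.*

*Proof:* Start with $I_\emptyset=[0,1]^m$. A cube $I_c$ of side $L^{-|c|}$ contains $N$ nonoverlapping cubes of side $2L^{-|c|-1}$. Assign to the $N$ one-letter extensions of $c$ the concentric cubes of half that side. Let each new $\zeta$ be a rescaled copy of a fixed bump function, equal to 1 on the smaller cube and supported in the interior of the larger one. Property (d) holds because nested closed cubes have a common point. ∎

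By (a) and (b), the words with $\zeta_c(u)>0$ at a given point $u$ form a chain of initial segments.

**Proposition 4.2.** *Let $n\ge2k+2$, and let $F$ be Lipschitz on $Q$. Then $F$ is the optimal value on $Q$ of a problem*

$$\min_{x\in M}\ x_n-\sum_{i<n}x_i^2\quad\text{s.t.}\quad g_i(x,\varepsilon)\ge0,\quad i=1,\dots,2k.$$

*Here $M$ is a compact box, each $g_i$ is the sum of a concave $C^2$ function of $x$ and a linear function of $\varepsilon$, and Slater's condition holds for all $\varepsilon\in(-1,2)^k$. In particular, $F$ is $n$-representable on $Q$.*

*Proof:* Let $\ell>0$ be a Lipschitz constant of $F$ for the maximum norm. Apply Lemma 4.1 to the alphabet $\{0,\dots,b-1\}^k$. Since $m>2k$, we can choose $b$ so large that $L^2<b$.

Each word $c$ determines a $b$-adic subcube of $Q$ of side $b^{-|c|}$. Let $e_c$ be its center, and put $H_c=F(e_c)+\ell b^{-|c|}$. Define

$$T(u)=e_\emptyset+\sum_{c\ne\emptyset}\zeta_c(u)(e_c-e_{c^-}),\qquad H(u)=H_\emptyset+\sum_{c\ne\emptyset}\zeta_c(u)(H_c-H_{c^-}).$$

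The terms with $|c|=j$ have disjoint supports and $C^2$ norms at most $C(L^2/b)^j$. Hence $T$ and $H$ are $C^2$ maps with bounded derivatives.

We show that $T(u)\in Q$ and $H(u)\ge F(T(u))$ for all $u$. If the chain of words at $u$ is infinite, then $T(u)=\lim e_c$ and $H(u)=F(T(u))$. By Lemma 4.1(d), every point of $Q$ arises as such a $T(u)$, with $u\in[0,1]^m$. If the chain contains only the empty word, the assertion is clear.

Otherwise let $c$ be the last word of the chain, and write $\zeta=\zeta_c(u)$. Then

$$(T,H)=\zeta(e_c,H_c)+(1-\zeta)(e_{c^-},H_{c^-}).$$

Since $|e_c-e_{c^-}|_\infty\le b^{-|c^-|}/2$, we obtain

$$F(T)\le\zeta F(e_c)+(1-\zeta)F(e_{c^-})+\ell\zeta(1-\zeta)b^{-|c^-|}\le H.$$

These facts and the Lipschitz condition give

$$F(\varepsilon)=\min_{u\in[0,1]^m}\big[H(u)+\ell\,|T(u)-\varepsilon|_\infty\big],\qquad\varepsilon\in Q. \tag{4.1}$$

Choose $\Lambda>0$ so large that $\Lambda|u|^2+H$ and all the functions $\Lambda|u|^2+H\pm\ell T_i$ are convex. Minimize $t-\Lambda|u|^2$ over $(u,t)\in[0,1]^m\times[-t_0,t_0]$, subject to

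$$t-\Lambda|u|^2-H(u)\pm\ell\,(T_i(u)-\varepsilon_i)\ge0,\qquad i=1,\dots,k.$$

For large $t_0$, Slater's condition holds on $(-1,2)^k$, and the optimal value on $Q$ is (4.1). The substitution $x=(\sqrt\Lambda\,u,t)$ gives the stated form. ∎

Smoother functions need fewer variables. In the next construction the decision vector stores only part of each digit, and the objective depends on $\varepsilon$.

**Proposition 4.3.** *If $n\ge2$, $1<\alpha<2$ and $\alpha(2k+n-1)>4k$, then every $F\in\mathrm{Lip}(\alpha)$ on $Q$ is $n$-representable on $Q$.*

*Proof:* For a large integer $b$, put

$$r_j=b^{-j},\qquad D=\lceil4b^{2-\alpha}\rceil,\qquad\kappa=D/4,\qquad L=2\lceil D^{k/m}\rceil.$$

Then $\kappa L^2\le Cb^{(2-\alpha)(1+2k/m)}$, with $C$ independent of $b$. The hypothesis says precisely that this exponent is less than 2. We may therefore fix $b$ so that

$$4\le D\le b,\qquad\kappa\ge b^{2-\alpha},\qquad\kappa L^2<b^2. \tag{4.2}$$

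From now on constants may depend on $b$. Apply Lemma 4.1 to the alphabet $\{0,\dots,D-1\}^k$. A word $c$ consists of $k$ scalar words $c^1,\dots,c^k$.

*Step 1: decomposition of $F$.* By Whitney's extension theorem, we may assume that $F$ is a compactly supported member of $\mathrm{Lip}(\alpha)$ on $E^k$. Let $G_j$ be its convolution with an even mollifier of width $r_j$. Then

$$|F-G_j|\le Cr_j^\alpha,\qquad|\nabla F-\nabla G_j|\le Cr_j^{\alpha-1},\qquad\|\nabla^2G_j\|\le Cr_j^{\alpha-2}.$$

The functions $G_j+4Cr_j^\alpha$ decrease to $F$. Taking successive differences, we get $F=\sum_{j\ge0}F_j$, where $F_j\le0$ for $j\ge1$, and the derivatives of $F_j$ of order $i=0,1,2$ are bounded by $Cr_j^{\alpha-i}$.

*Step 2: a family of functions with minimum $F$.* Let $a=(a_1,\dots,a_j)$ be a scalar word. Let $X_a$ be the set of midpoints of those $b$-adic subintervals of $[0,1]$ of length $r_j$ whose digits satisfy $d_l\equiv a_l\pmod D$ for $l=1,\dots,j$. Put $J_a=X_a+[-r_j,r_j]$.

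Distinct points of $X_a$ are at least $Dr_j$ apart. Since $D\le b$, we also have, for $j\ge1$,

$$X_a+[-Dr_j/2,\,Dr_j/2]\subset J_{a^-}. \tag{4.3}$$

Fix a smooth function $\chi:E^1\to[0,1]$ that equals 1 on $[-1/2,1/2]$ and is supported in $(-1,1)$. For $|c|=j$, define

$$\chi_c(\varepsilon)=\prod_{i=1}^k\ \sum_{s\in X_{c^i}}\chi\Big(\frac{\varepsilon_i-s}{r_j}\Big),$$

and let

$$\Psi(y,\varepsilon)=F_0(\varepsilon)+\sum_{c\ne\emptyset}\zeta_c(y)\chi_c(\varepsilon)F_{|c|}(\varepsilon).$$

For each $j\ge1$ the total coefficient of $F_j$ lies in $[0,1]$. Hence $\Psi\ge F$.

Given $\varepsilon\in Q$, reduce the base $b$ digits of its coordinates modulo $D$. This gives an infinite word, and $\chi_c(\varepsilon)=1$ for all its initial segments. At the point $y$ supplied by Lemma 4.1(d), all the coefficients equal 1. So, with $Y=[0,1]^m$,

$$F(\varepsilon)=\min_{y\in Y}\Psi(y,\varepsilon),\qquad\varepsilon\in Q. \tag{4.4}$$

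The function $\chi_c$ is supported in $\prod_iJ_{c^i}$, and $r_j^{\alpha-2}\le\kappa^j$ by (4.2). Consequently, in the order of symmetric matrices,

$$\nabla^2(\chi_cF_{|c|})(\varepsilon)\succeq-C\kappa^{|c|}\operatorname{diag}\big(\mathbf 1_{J_{c^i}}(\varepsilon_i)\big)_{i=1}^k. \tag{4.5}$$

*Step 3: a convex correction.* Let $\gamma$ be the $C^1$ function supported in $[-D/2,D/2]$ with

$$\gamma''=(D/2)\mathbf 1_{[-1,1]}-\mathbf 1_{[-D/2,D/2]}.$$

It exists because the right side is even and has integral zero. For a scalar word $a$ of length $j\ge1$, put

$$\gamma_a(t)=r_j^2\sum_{s\in X_a}\gamma\big((t-s)/r_j\big).$$

The summands have nonoverlapping supports. Hence $|\gamma_a|\le Cr_j^2$, and (4.3) gives

$$\gamma_a''\ge2\kappa\,\mathbf 1_{J_a}-\mathbf 1_{J_{a^-}}\quad\text{a.e.}$$

Define

$$\Theta(y,\varepsilon)=|\varepsilon|^2+\sum_{c\ne\emptyset}\zeta_c(y)\kappa^{|c|-1}\sum_{i=1}^k\gamma_{c^i}(\varepsilon_i).$$

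Fix $y$, and truncate the series for $\Psi$ and $\Theta$ at words of length $j$. The Hessian in $\varepsilon$ of the truncated $\Theta$ is diagonal. The words with $\zeta_c(y)>0$ form a chain, and $\zeta_c\le\zeta_{c^-}$. So the negative part of each term is absorbed by half the positive part of the preceding one. The $i$-th diagonal entry is therefore almost everywhere at least

$$1+\sum_{1\le|c|\le j}\zeta_c(y)\kappa^{|c|}\mathbf 1_{J_{c^i}}(\varepsilon_i).$$

Compare this with (4.5). There is a constant $C_0>0$, independent of $j$ and $y$, for which the truncations of $\Theta$ and of $\Psi+C_0\Theta$ are convex in $\varepsilon$.

In both series, the terms of length $j$ and their $y$-derivatives of order at most two are bounded by $C(\kappa L^2/b^2)^j$. By (4.2) these bounds are summable. Thus $\Theta$ and $\Psi+C_0\Theta$ are convex in $\varepsilon$, and they are $C^2$ in $y$ with uniformly bounded $y$-derivatives. For large $\Lambda$, the functions

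$$v=\Psi+C_0\Theta-\Lambda|y|^2,\qquad\tilde v=C_0\Theta-\Lambda|y|^2$$

are convex in $\varepsilon$ and concave in $y$, and $v-\tilde v=\Psi$.

*Step 4: the program.* We use the duality of Toland (1979). The functions

$$V(u,\varepsilon)=\max_{y\in Y}[v(y,\varepsilon)+\langle y,u\rangle],\qquad\tilde V(u,\varepsilon)=\max_{y\in Y}[\tilde v(y,\varepsilon)+\langle y,u\rangle]$$

are finite and jointly convex. Let $\varepsilon\in Q$. Evaluating at a maximizer for $\tilde V$ shows that $V-\tilde V\ge F(\varepsilon)$ for every $u$.

If $y$ attains the minimum in (4.4), put $u=-\nabla_yv(y,\varepsilon)$. By concavity $y$ is a maximizer for $V$, so $V-\tilde V\le F(\varepsilon)$ at this $u$. These vectors $u$ lie in a fixed compact box $M_0$. For large $t_0$,

$$\min_{(u,t)}\ t-\tilde V(u,\varepsilon)\quad\text{s.t.}\quad u\in M_0,\quad V(u,\varepsilon)\le t\le t_0$$

is therefore a concave minimization problem on $(-1,2)^k$ whose optimal value on $Q$ is $F$. ∎

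## 5. THE THRESHOLD AND ITS SPECIALIZATIONS

We can now state the main result.

**Proposition 5.1.** *Let $k\ge1$, $n\ge2$ and $1\le\alpha<2$. Every function in $\mathrm{Lip}(\alpha)$ is $n$-representable on $Q$ if and only if $\alpha(2k+n-1)>4k$. If the inequality fails, some function in $\mathrm{Lip}(\alpha)$ is not $n$-representable on any nonempty open subset of $Q$. For $n\ge2k+2$, the $n$-representable functions on $Q$ are exactly the Lipschitz functions.*

*Proof:* For $\alpha>1$, use Propositions 3.3 and 4.3. For $\alpha=1$, use Propositions 3.6 and 4.2. The last statement follows from Propositions 2.1 and 4.2. ∎

The threshold $2k+2$ is unchanged for the standard right-hand-side problem

$$\min_{x\in M}\ f(x)\quad\text{s.t.}\quad g_i(x)\ge\varepsilon_i,\quad i=1,\dots,k.\qquad\qquad P_2(\varepsilon)$$

Here $f$ and the $g_i$ are finite concave functions on $E^n$, $M$ is compact and convex, and the problem is feasible for all $\varepsilon$ in a neighborhood of $Q$.

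**Corollary 5.2.** *If $n\ge2k+2$, the optimal value functions of such problems on $Q$ are exactly the Lipschitz functions that are nondecreasing in each coordinate. Each is obtained with $f$ quadratic and the $g_i$ of class $C^2$. If $n\le2k+1$, some nondecreasing $C^1$ function is not obtained.*

*Proof:* Monotonicity of $f^*$ is clear, and Lipschitz continuity is Proposition 2.1. If $F$ is Lipschitz and nondecreasing, then (4.1) remains true with $|T(u)-\varepsilon|_\infty$ replaced by $\max\{0,\max_i(\varepsilon_i-T_i(u))\}$. In the notation of that proof, take

$$f=t-\Lambda|u|^2,\qquad g_i=T_i(u)+\big(t-\Lambda|u|^2-H(u)\big)/\ell,$$

$$M=\{(u,t)\mid u\in[0,1]^m,\ \Lambda|u|^2+H(u)\le t\le t_0\},$$

with $t_0$ large.

For the last statement, add a linear function to the example of Proposition 3.6 to make it nondecreasing on $Q$. Adding a linear function of $\varepsilon$ does not affect representability. ∎

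For $k=1$ and $n=2$, the critical exponent $4/3$ also measures the smoothness of every optimal value function. Write $d_hF(t)=F(t+h)-2F(t)+F(t-h)$.

**Proposition 5.3.** *In a concave minimization problem on $S$ with $k=1$ and $n=2$, every compact interval $I\subset S$ satisfies*

$$\|d_hf^*\|_{L^{3/2}(I)}=O(h^{4/3})\quad\text{as }h\downarrow0.$$

*No exponent larger than $4/3$ is valid for all such problems.*

*Proof:* The assertion is local. Let $K$ be as in Proposition 3.1, and let $F$ be $f^*$ on $K$, continued by constants to a Lipschitz function on $E^1$. Let $P_h$ and $N_h$ be the positive and negative parts of $d_hF$. Norms are taken in $L^{3/2}(E^1)$.

If $P_h(t)>0$, then $[t-h,t+h]$ is a well of depth $P_h(t)/2$. For small $h$, apply Proposition 3.1 to those wells in $K$ with centers in $t+3h\mathbb Z$, and integrate over $0\le t<3h$. The points within $h$ of an end of $K$ contribute only $O(h^{5/2})$. We obtain $\int P_h^{3/2}\le Ch^2$, that is, $\|P_h\|\le Ch^{4/3}$. After enlarging $C$, this holds for $0<h\le1$.

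Next use the identity

$$d_{2h}F(t)=d_hF(t-h)+2d_hF(t)+d_hF(t+h).$$

It shows that $N_h(\cdot-h)+2N_h+N_h(\cdot+h)$ has norm at most $\|N_{2h}\|+4\|P_h\|$. The three summands are nonnegative, so this norm is also at least $(2+2^{3/2})^{2/3}\|N_h\|$.

Since $2+2^{3/2}>4$, the ratio $\rho(h)=\|N_h\|/h^{4/3}$ satisfies $\rho(h)\le\theta\rho(2h)+C$ for $h\le1$, with $\theta<1$. As $\rho$ is bounded on $[1,2]$, it is bounded on $(0,2]$.

Finally, let $4/3<\alpha<2$. By Proposition 4.3 and an affine change of parameter, the series $F_\alpha$ of Proposition 3.3 is 2-representable on $[-1,2]$. For $h=b^{-j}/2$,

$$\int_0^1d_hF_\alpha(t)\cos(2\pi b^jt)\,dt=2b^{-\alpha j}.$$

Thus no exponent above $\alpha$ is valid, and $\alpha$ may be arbitrarily close to $4/3$. ∎

The other mixed case behaves differently if, as in Fiacco and Kyparisis (1982), concave maps are allowed to have nonconvex values. A single variable then suffices.

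**Proposition 5.4.** *Every Lipschitz function $F$ on a bounded convex set $S\subset E^k$ is the optimal value of a problem $P(\varepsilon)$ with $n=1$, a convex objective, and a concave map $R$ with nonempty compact values.*

*Proof:* A constant can be absorbed in the objective, so assume $F\ge1$. Let $\ell$ be a Lipschitz constant of $F$, and choose $N\ge\max\{\sup F,\ \ell\operatorname{diam}S\}$. Put

$$f(x)=|x|,\qquad R(\varepsilon)=\{x\mid F(\varepsilon)\le|x|\le3N\}.$$

Then $f^*=F$. To see that $R$ is concave, let $x\in R(\lambda\varepsilon_1+(1-\lambda)\varepsilon_2)$. By symmetry we may assume $x>0$ and $\lambda\le1/2$.

If $x\ge N$, take $x_1=x_2=x$. Otherwise take $x_1=-N$ and $x_2=(x+\lambda N)/(1-\lambda)$, and note that $F(\varepsilon_2)\le x+\lambda N\le x_2\le3N$. In both cases $x_i\in R(\varepsilon_i)$ and $x=\lambda x_1+(1-\lambda)x_2$. ∎

## 6. CONCLUDING REMARKS

Proposition 2.1 is standard, and Proposition 2.2 combines known devices. The bound on wells in Proposition 3.1, the two representation results in Section 4, and the threshold in Proposition 5.1 appear to be new. They show that a concave objective and a convex feasible set map impose no restriction on $f^*$ beyond local Lipschitz continuity once $n\ge2k+2$. Any further property of $f^*$ must then come from additional hypotheses, and $C^2$ data together with Slater's condition are not enough.

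Three questions are not settled here. First, the construction for $\alpha>1$ uses an objective that depends on $\varepsilon$, and we have not determined the threshold when it does not. Second, below the Lipschitz threshold we have not characterized the individual representable functions. Third, Proposition 5.4 uses disconnected feasible sets. We do not know whether a convex objective and a concave map with compact *convex* values can produce every Lipschitz function with a number of variables depending only on $k$.
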